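\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A short proof of the $q$ Logarithmic Sobolev inequality for weakly coupled chains of Heisenberg spins.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Papageorgiou's criterion for the $q$ Log-Sobolev inequality, $1<q\le2$, for Gibbs measures on $\HH^{\ZZ}$ with small nearest neighbour couplings and an interaction satisfying $|\nabla_iV|^q\le aV+b$. We treat both of its cases: a Log-Sobolev inequality for the boundary free one site measure (for a unique, or more generally a tempered, Gibbs measure), and a non uniform U-bound (for non-negative couplings). The proof is an induction on the number of spins on which the test function depends. At each step the spin with the largest gradient is integrated out.
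\end{abstract}

\section{Introduction}

We consider the $q$ Logarithmic Sobolev inequality (LSq) for a chain of spins in the Heisenberg group. The second derivatives of the interaction may be unbounded, and the one site conditional measures need not satisfy (LSq) uniformly in the boundary conditions. In \cite{P}, Papageorgiou gave two sets of hypotheses under which, at small coupling, the inequality passes from the five site marginals to the Gibbs measure. Our purpose is to prove this by one short argument, which uses no lemma of \cite{P} or of its companion \cite{P1}.

This section fixes the notation and recalls the earlier work.

\subsection{(LSq) on the Heisenberg group.}

\textit{The Heisenberg group.} The group $\HH$ is $\mathbb R^3$ with the product
$$x\cdot y=\big(x_1+y_1,\ x_2+y_2,\ x_3+y_3+\tfrac12(x_1y_2-x_2y_1)\big).$$
Its sub-gradient is $\nabla=(X_1,X_2)$, where $X_1=\partial_1-\frac12x_2\partial_3$ and $X_2=\partial_2+\frac12x_1\partial_3$. The Carnot-Carath\'eodory distance from the origin is $d(x)$; it satisfies $|\nabla d|\le1$ almost everywhere. On a product of copies of $\HH$ we write $\nabla_j$ for the sub-gradient in the $j$-th variable, and $|\nabla f|^q=\sum_j|\nabla_jf|^q$. Derivatives are weak derivatives.

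\medskip
\textit{The $q$ Log-Sobolev inequality.} Fix $q\in(1,2]$ and let $p=q/(q-1)$. For a probability measure $\pi$ and $F\ge0$ put $\Ent_\pi F=\pi(F\log F)-\pi F\log\pi F$. The measure $\pi$ satisfies (LSq) with constant $C$ if
$$\Ent_\pi|f|^q\le C\,\pi|\nabla f|^q$$
for all $f\in L^q(\pi)$ that depend on finitely many variables and have their gradient in $L^q(\pi)$. Smooth test functions would do as well, see Remark \ref{smooth}. Hebisch and Zegarlinski \cite{HZ} proved (LSq) for the measures proportional to $e^{-\beta d^p}dx$, $\beta>0$. Their tool was the \emph{U-bound}, an estimate of $\pi(|f|^qw)$ for an unbounded weight $w$ in terms of $\pi|\nabla f|^q$ and $\pi|f|^q$.

We use two standard facts about entropy (see \cite{GZ,BZ}). A product of measures that satisfy (LSq) with constant $C$ satisfies it with the same constant, and
\begin{equation}\label{entropy}
\pi(Fw)\le\Ent_\pi F+\pi F\,\log\pi e^{w}\qquad(F\ge0).
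\end{equation}

\subsection{Infinite dimensional setting.}

\textit{Earlier work.} When the conditional measures satisfy (LSq) uniformly, Gibbs measures with Heisenberg spins were treated in \cite{IP1}, and non quadratic interactions in \cite{P1,IP2}. The paper \cite{P} drops this uniformity. For $q=2$, later papers start from the boundary free measure alone: \cite{P2} for non-negative interactions of quadratic growth, and \cite{KP} for a class of interactions of higher order. The $q$ Spectral Gap inequality is studied in \cite{BQZZ}. The last three papers work on $\ZZ^d$, whereas we work on $\ZZ$, as \cite{P} does.

These works follow Zegarlinski's scheme \cite{Z,GZ}. One proves sweeping out inequalities, extends them to infinite sublattices, iterates the conditional expectations on these sublattices, and shows that the iteration converges. Without uniformity, the one site estimates that feed this scheme carry sums of gradients over the whole lattice. Our argument replaces the scheme by a finite induction, and the sums by a maximum.

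\medskip
\textit{The local specification.} Let $\phi\ge0$ be measurable and locally bounded on $\HH$, and let $V\ge0$ be locally Lipschitz on $\HH^2$. Given couplings $J_j$, $j\in\ZZ$, we set
$$U_j=J_jV(x_j,x_{j+1}),\qquad J=\sup_j|J_j|\le1.$$
For a finite $\Lambda\subset\ZZ$ let $U^\Lambda$ be the sum of those $U_j$ for which $\{j,j+1\}$ meets $\Lambda$, and let $H^\Lambda=\sum_{i\in\Lambda}\phi(x_i)+U^\Lambda$. The probability measure $\EE^{\Lambda,\omega}$ is proportional to $e^{-H^\Lambda}dx_\Lambda$, with the spins outside $\Lambda$ frozen at $\omega\in\HH^\ZZ$. The normalising constants are assumed to be finite. When $e^{-\phi}$ is integrable, $\mu$ denotes the probability measure proportional to $e^{-\phi}dx$.

\medskip
\textit{The Gibbs measure.} A probability measure $\nu$ on $\HH^\ZZ$ is a Gibbs measure if it solves the DLR equations $\nu\EE^{\Lambda,\cdot}=\nu$. It is \emph{tempered} if $d(x_j)$ almost surely grows subexponentially in $|j|$. For a finite set $A$ we write $\nu_A$ for the law of $x_A=(x_i)_{i\in A}$, and $E_A$ for the conditional expectation $\nu(\,\cdot\,|\,x_A)$. We also use the norm $\|\cdot\|_q$ of $L^q(\nu)$ and the Orlicz norm
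$$\|w\|_*=\inf\{t>0:\ \nu e^{|w|/t}\le2\}.$$

The following conditions appear in \cite{P,P1}, where (C2) also includes an exponential moment of $d$.
\begin{description}
\item[(C1)] The marginals $\nu_{\{k-2,\dots,k+2\}}$, $k\in\ZZ$, satisfy (LSq) with a common constant $C$.
\item[(C2)] There are $\epsilon,\hat K>0$ such that $\nu e^{\epsilon V(x_j,x_{j+1})}\le\hat K$ and $\nu e^{\epsilon|\nabla_rV(x_j,x_{j+1})|^q}\le\hat K$ for all $j$ and $r\in\{j,j+1\}$.
\end{description}

\section{Main results.}

The two cases of \cite{P} are the following.

\medskip\noindent
\textbf{Case 1: the boundary free measure.}

\textbf{(H1)} The measure $\mu$ satisfies (LSq).

\medskip\noindent
\textbf{Case 2: a non uniform U-bound.}

\textbf{(H2)} There are constants $\hat C,\epsilon,\hat K>0$ and functions $\hat D_i$ with $\nu e^{\epsilon\hat D_i}\le\hat K$ such that, for all $i$, for $\Lambda=\{i-1,i+1\}$ and for smooth $f$,
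$$\EE^{\Lambda,\omega}\Big[|f|^q\big(|\nabla_\Lambda H^\Lambda|^q+H^\Lambda\big)\Big]\le\hat C\,\EE^{\Lambda,\omega}|\nabla_\Lambda f|^q+\hat D_i(\omega)\,\EE^{\Lambda,\omega}|f|^q .$$

The main theorem is \cite[Theorem 2.2]{P}, with its conventions and the meaning of ``small couplings'' made explicit.

\begin{theorem}\label{main}
Let $\nu$ be a Gibbs measure, and suppose that for some $a,b>0$
\begin{equation}\label{growth}
|\nabla_iV(x_1,x_2)|^q\le aV(x_1,x_2)+b,\qquad i=1,2.
\end{equation}
Assume one of the following:
\begin{enumerate}
\item[(i)] (H1) holds, and $\nu$ is the unique Gibbs measure or is tempered;
\item[(ii)] (H2) holds, and the couplings are non-negative;
\item[(iii)] $\sup_j|J_j|\,\nu V(x_j,x_{j+1})\le m$ for some $m<\infty$.
\end{enumerate}
Then, for $J$ sufficiently small, $\nu$ satisfies (LSq) if and only if (C1) holds.

More precisely, (LSq) always implies (C1). In case (i), both hold when $J$ is below a threshold that depends only on $q,\phi,V$. In cases (ii) and (iii), (C1) with constant $C$ implies (LSq) when $J$ is below a threshold that depends only on $q,a,b,C$ and, respectively, on $\epsilon,\hat K$ or on $m$.
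\end{theorem}

\begin{remark}
In \cite{P}, $\nu$ is introduced as \emph{the} solution of the DLR equations, and non-negativity of the couplings is used in the proofs of Propositions 4.1 and 5.1. This accounts for the provisos in (i) and (ii). The threshold in \cite{P} also depends on the constant in (C1). Moreover, the proof there passes through (C2), which implies (iii). So Theorem \ref{main} covers every measure to which that proof applies, whatever the signs of the couplings. We make no claim when none of (i)--(iii) holds.
\end{remark}

We derive Theorem \ref{main} from a criterion in which the $U_j$ may be arbitrary locally Lipschitz functions of $(x_j,x_{j+1})$.

\begin{theorem}\label{general}
There are absolute constants $\delta,K>0$ with the following property. Let $\nu$ be a Gibbs measure on $\HH^\ZZ$. Suppose that either $\mu$, or every one site marginal $\nu_{\{i\}}$, satisfies (LSq) with constant $C$. Suppose also that, for some constants $c_j$,
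\begin{equation}\label{small}
\|U_j-c_j\|_*\le\delta,\qquad C\,\big\||\nabla U_j|^q\big\|_*\le\delta\qquad(j\in\ZZ).
\end{equation}
Then $\nu$ satisfies (LSq) with constant $2KC$.
\end{theorem}

This contains the more general Theorem 2.3 of \cite{P}, and shows that (H1) and (H2) can be deleted from it.

\begin{corollary}
If (C1) and (C2) hold and $J$ is small enough in terms of $C,\epsilon,\hat K$, then $\nu$ satisfies (LSq).
\end{corollary}

\begin{proof}
Let $L=\epsilon^{-1}\max(1,\log_2\hat K)$. By (C2) and Jensen's inequality, $\|U_j\|_*\le JL$ and $\||\nabla U_j|^q\|_*\le2JL$.
\end{proof}

Under the growth condition \eqref{growth}, the bounds \eqref{small} come from classical moment estimates, which we prove in Section \ref{sec:moments}.

\begin{proposition}\label{moments}
Assume \eqref{growth}.
\begin{enumerate}
\item[(a)] If (C1) holds with constant $C$, and (iii) holds, then \eqref{small} holds for $J$ small enough in terms of $q,a,b,C,m$.
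\item[(b)] If $\mu$ satisfies (LSq) with constant $C$, then for $J$ small enough in terms of $q,\phi,V,C$, tempered Gibbs measures exist and all of them satisfy \eqref{small}.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Restricting (LSq) to functions of five consecutive spins gives (C1). In case (i), Proposition \ref{moments}(b) shows that a unique Gibbs measure is tempered and that Theorem \ref{general} applies. In case (iii), use Proposition \ref{moments}(a) and Theorem \ref{general}. In case (ii) we have $0\le U_i\le H^{\{i-1,i+1\}}$. Hence (H2) with $f=1$ gives $\nu U_i\le\nu\hat D_i\le\epsilon^{-1}\log\hat K$, which is (iii).
\end{proof}

We turn to Theorem \ref{general}. After multiplying the vector fields by $C^{1/q}$ and subtracting $c_j$ from $U_j$, we may assume that $C=1$ and $c_j=0$. These hypotheses remain in force until the end of Section \ref{sec:step}. Call a function \emph{regular} if it is bounded, depends on finitely many spins, and has its gradient in $L^q(\nu)$. For such a function put
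$$M(f)=\max_j\nu|\nabla_jf|^q .$$
The next proposition describes what happens when one spin is integrated out. It is proved in Section \ref{sec:step}.

\begin{proposition}\label{step}
If $\delta$ is a small enough absolute constant, the following holds with an absolute constant $K$. Let $f$ be a regular function of $x_S$, $S$ finite, with $\inf f>0$. Let $k\in S$, $T=S\setminus\{k\}$ and $\bar f=(E_Tf^q)^{1/q}$. Then $\bar f$ is regular, and there is a set $P\subset T$ with $|P|\le2$ such that
\begin{align}
\Ent_\nu f^q&\le\Ent_\nu\bar f^q+K\,M(f),\label{stepent}\\
\|\nabla_j\bar f\|_q&\le\|\nabla_jf\|_q+\tfrac1{12}M(f)^{1/q}\,\mathbf 1_{\{j\in P\}}\qquad(j\in T).\label{stepgrad}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{general}]
We show by induction on $|S|$ that
$$\Ent_\nu f^q\le2K\,\nu|\nabla f|^q$$
for every regular function $f$ of $x_S$ with $\inf f>0$. This is trivial for $S=\emptyset$. Otherwise \emph{choose $k\in S$ for which $\nu|\nabla_kf|^q$ is largest}, so that it equals $M=M(f)$.

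Integrating out $x_k$ removes the term $M$ from $\nu|\nabla f|^q$. By \eqref{stepgrad}, at most two of the other terms increase. These terms are at most $M$, so by convexity each increases by at most $((13/12)^q-1)M\le M/4$. Hence
$$\nu|\nabla\bar f|^q\le\nu|\nabla f|^q-M/2 .$$
Now \eqref{stepent} and the induction hypothesis for $\bar f$ give
$$\Ent_\nu f^q\le2K\big(\nu|\nabla f|^q-M/2\big)+KM=2K\,\nu|\nabla f|^q .$$
For a general $f$, apply this to $\min(n,\max(|f|,1/n))$ and use Fatou's lemma.
\end{proof}

Removing sites one at a time, in a fixed order, is the martingale method of Lu and Yau \cite{LY}. Here the order depends on $f$, as in the Gauss-Southwell rule for coordinate descent. We do not know of an earlier use of this choice for Log-Sobolev inequalities.

\section{Marginals and a U-bound.}\label{sec:ubound}

We write $X\lesssim Y$ when $X\le cY$ for an absolute constant $c$, and we assume $\delta\le1/6$. Let $\mu_i$ be the measures that satisfy (LSq) by hypothesis: either $\mu_i=\mu$ for all $i$, or $\mu_i=\nu_{\{i\}}$ for all $i$. Put $\mu_A=\bigotimes_{i\in A}\mu_i$.

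The first lemma says that every finite marginal is again a weakly coupled system in which each site has at most two neighbours. This is where we use that the lattice is $\ZZ$.

\begin{lemma}\label{marginals}
For finite $A$ we have $\nu_A=e^{-\Psi_A}\mu_A$, where $\Psi_A$ has the following properties.
\begin{enumerate}
\item[(a)] $\||\nabla_j\Psi_A|^q\|_*\lesssim\delta$ for $j\in A$. If $|A|\le3$, then also $\|\Psi_A\|_*\lesssim\delta$.
\item[(b)] For $k\in A$ there is $P\subset A\setminus\{k\}$ with $|P|\le2$ such that
$$\Psi_A-\Psi_{A\setminus\{k\}}=\Psi_{P\cup\{k\}}-\Psi_P .$$
In particular, $\nabla_k\Psi_A$ depends on at most three spins.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat densities with respect to $\mu^{\otimes A}$. Passing to the other reference measure replaces $\Psi_A$ by $\Psi_A-\sum_{i\in A}\Psi_{\{i\}}$, which preserves (a) and (b).

By the DLR equation, $e^{U^A}\nu$ is the product of $\prod_{i\in A}e^{-\phi(x_i)}dx_i$ and a measure on the remaining spins. For $|A|=1$ its mass is finite by \eqref{small}, so $\mu$ is well defined in both cases. Thus
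$$e^{U^A}\nu=\mu^{\otimes A}\otimes\lambda_A,\qquad e^{-\Psi_A}=\int e^{-U^A}d\lambda_A,$$
for a $\sigma$-finite measure $\lambda_A$. The last integral is positive and lower semicontinuous, hence locally bounded below. Since $\nu|\nabla_jU^A|<\infty$, Fubini's theorem allows us to differentiate it weakly under the integral sign. This gives
$$\nabla_j\Psi_A=E_A\nabla_j(U_{j-1}+U_j),$$
and the first bound in (a) follows from Jensen's inequality.

If $|A|\le3$, then $\|U^A\|_*\le t:=6\delta\le1$. Taking the marginal of $e^{U^A}\nu$ on $A$ gives
$$\Psi_A=\log E_Ae^{U^A}-\log\nu e^{U^A}.$$
For any conditional expectation $E$, Jensen's inequality gives $\exp(|\log Ee^{U^A}|/t)\le Ee^{|U^A|/t}$. So both terms have norm at most $t$.

Part (b) says that the law of $x_k$ given $x_T$, $T=A\setminus\{k\}$, depends only on $x_P$. If $|T|\le2$, take $P=T$. If $k$ lies between consecutive points $l<r$ of $T$, take $P=\{l,r\}$. Otherwise take $P=\{l,r\}$ with $l=\min T$ and $r=\max T$. By the DLR equation, given $(x_l,x_r)$, the spins strictly between $l$ and $r$ are independent of the spins outside $[l,r]$. In each of the last two cases this separates $k$ from $T\setminus P$.
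\end{proof}

\begin{remark}\label{smooth}
It is enough to assume (LSq) for smooth functions. Truncation, cut-off and group convolution extend it to bounded locally Lipschitz functions for any absolutely continuous measure, which is all that Section \ref{sec:moments} needs. They extend it to all our test functions if the density is locally bounded above and below. This is the case for $\mu$. For $\nu_{\{i\}}$ we have just seen the lower bound. With (a) it shows that the function $\Psi_{\{i\}}$ of the proof has its sub-gradient in $L^r_{loc}(dx)$ for all $r<\infty$. Such a function is continuous, by the Morrey embedding on $\HH$ for $r>4$ \cite{F}.
\end{remark}

We shall use the following perturbation inequality, as in \cite{AS,P}. Suppose that $\sigma$ satisfies (LSq) with constant $1$ and that $\pi=e^{-\theta}\sigma$ is a probability measure. Then, for bounded $h$,
\begin{equation}\label{perturb}
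\Ent_\pi|h|^q\le2\pi|\nabla h|^q+\pi(|h|^qw_\theta),\qquad w_\theta=|\theta|+2|\nabla\theta|^q,
\end{equation}
provided $w_\theta\in L^1(\pi)$. To see this, apply (LSq) to $he^{-\theta/q}$ and use the identity $\Ent_\sigma(|h|^qe^{-\theta})=\Ent_\pi|h|^q-\pi(|h|^q\theta)$.

All error terms will be controlled by one quantity. For bounded $h$ let
$$N(h)=\sup\big\{\nu(|h|^qw):\ w\ge0\text{ depends on at most three spins},\ \|w\|_*\le1\big\}.$$
The three spins need not be adjacent. Note that $N(h)\le\sup|h|^q<\infty$.

\begin{lemma}\label{sweep}
Let $f$ be a regular function of $x_S$ with $\inf f>0$. Let $T\subset S$ and $\bar f=(E_Tf^q)^{1/q}$, and let $g$ be either $f$ or $f-\bar f$. Then $\bar f$ is regular and, with an absolute constant $c$,
$$\|\nabla_j\bar f\|_q\le\|\nabla_jf\|_q+c\,(\delta N(g))^{1/q}\qquad(j\in T).$$
The last term can be omitted if $\Psi_S-\Psi_T$ does not depend on $x_j$.
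\end{lemma}

\begin{proof}
Put $\xi=\nabla_j(\Psi_S-\Psi_T)$. For a regular function $h$ of $x_S$ we have $e^{-\Psi_T}E_Th=\int he^{-\Psi_S}d\mu_{S\setminus T}$. Differentiating as in Lemma \ref{marginals} gives
$$\nabla_jE_Th=E_T\nabla_jh-E_T(h\xi).$$
The choice $h=1$ shows that $E_T\xi=0$. So, with $z=f-g\in\{0,\bar f\}$,
$$q\bar f^{q-1}\nabla_j\bar f=qE_T(f^{q-1}\nabla_jf)-E_T\big((f^q-z^q)\xi\big).$$
We have $|f^q-z^q|\le q\max(f,\bar f)^{q-1}|g|$ and $E_T\max(f,\bar f)^q\le2\bar f^q$. H\"older's inequality therefore yields
$$|\nabla_j\bar f|\le(E_T|\nabla_jf|^q)^{1/q}+2\big(E_T(|g|^q|\xi|^q)\big)^{1/q}.$$
Take the norm in $L^q(\nu)$. Since $|\xi|^q\le2|\nabla_j\Psi_S|^q+2|\nabla_j\Psi_T|^q$, Lemma \ref{marginals} gives $\nu(|g|^q|\xi|^q)\lesssim\delta N(g)$.
\end{proof}

Next comes the U-bound for $\nu$. The idea of obtaining it from \eqref{entropy} and an inequality for a small marginal is taken from \cite{P1,P}. Working with the suprema $M$ and $N$ removes the recursion along the lattice.

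\begin{lemma}\label{ubound}
If $\delta$ is small enough, then $N(h)\lesssim M(h)+\nu|h|^q$ for every regular $h$.
\end{lemma}

\begin{proof}
Replacing $h$ by $|h|+\eta$ and letting $\eta\downarrow0$ at the end, we may assume $\inf h>0$. Let $w\ge0$ be a function of $x_B$ with $|B|\le3$ and $\|w\|_*\le1$, and put $\bar h=(E_Bh^q)^{1/q}$. By \eqref{entropy}, and by \eqref{perturb} for $\nu_B=e^{-\Psi_B}\mu_B$,
$$\nu(h^qw)=\nu(\bar h^qw)\le\Ent_\nu\bar h^q+\nu h^q\le2\sum_{j\in B}\nu|\nabla_j\bar h|^q+\nu(h^qw_{\Psi_B})+\nu h^q .$$
The sum is $\lesssim M(h)+\delta N(h)$ by Lemma \ref{sweep} with $g=h$. The next term is $\lesssim\delta N(h)$ by Lemma \ref{marginals}(a). Taking the supremum over $w$ gives
$$N(h)\lesssim M(h)+\nu h^q+\delta N(h).$$
As $N(h)$ is finite, the last term can be absorbed.
\end{proof}

\section{Proof of Proposition \ref{step}.}\label{sec:step}

We first centre the error term in \eqref{perturb}. The lemma combines the median argument of \cite{BZ} with an inequality of Rothaus type \cite{R}.

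\begin{lemma}\label{centre}
Let $\pi$ be a probability measure on $\HH$ that satisfies \eqref{perturb} with some weight $w\ge0$ in place of $w_\theta$. Let $f>0$ be bounded, $\bar f=(\pi f^q)^{1/q}$ and $G=|f-\bar f|^q$. Then
$$\pi G+\Ent_\pi f^q\lesssim R:=\pi|\nabla f|^q+\pi\big(G(w+\pi w)\big).$$
\end{lemma}

\begin{proof}
Let $\alpha$ be a median of $f$. Each of the two functions $h=(f-\alpha)_\pm$ vanishes with probability at least $1/2$. Hence \eqref{entropy}, with the weight equal to $\log2$ on $\{h>0\}$ and to $-\infty$ elsewhere, gives $\Ent_\pi h^q\ge(\log2)\,\pi h^q$. Adding the two instances of \eqref{perturb} we get
$$(\log2)\,\pi|f-\alpha|^q\le2\pi|\nabla f|^q+\pi(|f-\alpha|^qw).$$
Since $\alpha-\bar f$ is a median of $f-\bar f$, we have $|\alpha-\bar f|^q\le2\pi G$. Thus $|f-\alpha|^q\le2G+4\pi G$, and the right hand side above is $\lesssim R$. The triangle inequality in $L^q(\pi)$ gives $|\alpha-\bar f|^q\le\pi|f-\alpha|^q$, so
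$$\pi G\le4\pi|f-\alpha|^q\lesssim R .$$
Also $\Ent_\pi G\lesssim R$, by \eqref{perturb} with $h=f-\bar f$. It remains to check that
\begin{equation}\label{rothaus}
\Ent_\pi f^q\le4\Ent_\pi G+14\,\pi G .
\end{equation}

By homogeneity let $\bar f=1$. Then $\Ent_\pi f^q=\pi\psi$, where $\psi=f^q\log f^q-f^q+1$. Where $f\le2$, we have $\psi\le(f^q-1)^2\le9(f-1)^2\le9G$. Where $f>2$, we have $f^q\le4G$, and so $\psi\le4G\log(4G)$. In both cases $\psi\le9G+4G\log_+G$. Finally, $G\le f^q+1$ gives $\pi G\le2$, and hence
$$\pi(G\log_+G)\le(\log2)\,\pi G+\pi\Big(G\log_+\frac G{\pi G}\Big)\le(\log2+e^{-1})\,\pi G+\Ent_\pi G .$$
This proves \eqref{rothaus}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{step}]
Put $g=f-\bar f$ and $M=M(f)$, and take $P$ from Lemma \ref{marginals}(b) with $A=S$. The law of $x_k$ given $x_T$ is $\pi=e^{-\theta}\mu_k$, where $\theta=\Psi_{P\cup\{k\}}-\Psi_P$. It satisfies \eqref{perturb} with the weight $w=|\theta|+2|\nabla_k\theta|^q$. Both $w$ and $\pi w=E_Tw$ depend only on $x_{P\cup\{k\}}$. By Lemma \ref{marginals}(a) and Jensen's inequality, their Orlicz norms are $\lesssim\delta$.

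Apply Lemma \ref{centre} for almost every $x_T$ and integrate. Since $\nu(\Ent_\pi f^q)=\Ent_\nu f^q-\Ent_\nu\bar f^q$, we obtain
\begin{equation}\label{local}
\nu|g|^q+\big(\Ent_\nu f^q-\Ent_\nu\bar f^q\big)\lesssim M+\delta N(g),
\end{equation}
where both terms on the left are non-negative. By Lemma \ref{sweep}, $g$ is regular and $M(g)\lesssim M+\delta N(g)$. So Lemma \ref{ubound} and \eqref{local} give
$$N(g)\lesssim M(g)+\nu|g|^q\lesssim M+\delta N(g).$$
For small $\delta$ this means that $N(g)\lesssim M$. Now \eqref{local} becomes \eqref{stepent}. In Lemma \ref{sweep} the error term vanishes for $j\notin P$, and it is $\lesssim\delta^{1/2}M^{1/q}$ for $j\in P$. This gives \eqref{stepgrad} for small $\delta$.
\end{proof}

\section{Proof of Proposition \ref{moments}.}\label{sec:moments}

We return to the original normalisation. The next lemma is Herbst's argument, in a quantitative form of \cite[Theorem 4.5]{HZ}; see also \cite{AMS}.

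\begin{lemma}\label{herbst}
Let $\pi$ satisfy (LSq) with constant $C$, and let $u\ge0$ be locally Lipschitz with $C|\nabla u|^q\le\kappa u$. If $s>0$ and $\gamma:=p\kappa s^{q-1}\le1/4$, then $\pi u<\infty$ and
$$\log\pi e^{\pm s(u-\pi u)}\le2\gamma s\,\pi u .$$
\end{lemma}

\begin{proof}
Suppose first that $u$ is bounded, and let $L(t)=\log\pi e^{tu}$. By (LSq) for $e^{tu/q}$ and the convexity of $L$,
$$tL'(t)-L(t)\le\kappa|t|^qL'(t)\le\kappa|t|^qL'(s)\qquad(|t|\le s).$$
The left hand side is $t^2(L(t)/t)'$, and $L(t)/t\to\pi u$ as $t\to0$. Integration gives
$$L(\pm s)\mp s\,\pi u\le\frac{\kappa s^q}{q-1}L'(s)\le\gamma sL'(s).$$
Together the two displays yield $sL'(s)\le s\,\pi u+\gamma sL'(s)$. So $L'(s)\le2\pi u$, and the claim follows.

In general, apply this to $u_n=\min(u,n)$. The bound with the minus sign gives $\frac s2\pi u_n\le-\log\pi e^{-su}$, so $\pi u<\infty$. Then let $n\to\infty$.
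\end{proof}

\begin{proof}[Proof of Proposition \ref{moments}(a)]
Up to a sign and an additive constant, $U_j$ equals $u=|J_j|(V(x_j,x_{j+1})+b/a)$. We have $\nu u\le m':=m+b/a$. By \eqref{growth}, $C|\nabla u|^q\le\kappa u$ with $\kappa=2aCJ^{q-1}$. Apply Lemma \ref{herbst} to $\nu_{\{j,j+1\}}$ with $s=2/\delta$. For small $J$ we have $\gamma\le1/4$ and $2\gamma sm'\le\log2$. Then $\nu e^{s|u-\nu u|}\le4$, and so $\|u-\nu u\|_*\le\delta$. Moreover
$$C\big\||\nabla u|^q\big\|_*\le\kappa\|u\|_*\le\kappa(\delta+m'/\log2),$$
which is at most $\delta$ for small $J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moments}(b)]
This is the usual a priori estimate of \cite{D,BHK}. Since $|\nabla d^p|^q\le p^qd^p$, Lemma \ref{herbst} provides $\tau>0$ with $\mu e^{2\tau d^p}<\infty$. Put $D_j=\tau d(x_j)^p$. By \eqref{growth}, $(V+b/a)^{1/p}$ has a bounded sub-gradient in each variable, so it is Lipschitz for the Carnot-Carath\'eodory distance. Hence
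\begin{equation}\label{domination}
|U_j|+C|\nabla U_j|^q\le a'J\,(1+D_j+D_{j+1}),
\end{equation}
where $a'$ does not depend on the couplings. It therefore suffices to bound $\nu e^{D_k}$ uniformly in $k$ and in small $J$.

Let $a'J\le1/8$. Using \eqref{domination} in the numerator and in the denominator,
$$\EE^{\{k\},\cdot}e^{D_k}=\frac{\int e^{D_k-U_{k-1}-U_k}\,\mu(dx_k)}{\int e^{-U_{k-1}-U_k}\,\mu(dx_k)}\le\exp\big(\beta+\tfrac14(D_{k-1}+D_{k+1})\big),$$
where $\beta\ge0$ depends only on $\mu$ and $\tau$. Let $\Lambda_n=\{k:|k|<n\}$ and $\ell_k=\log\EE^{\Lambda_n,\omega}e^{D_k}$. These numbers are finite by \eqref{domination}, and $\ell_{\pm n}=D_{\pm n}(\omega)$. By consistency of the specification and H\"older's inequality, $\ell_k\le\beta+\frac14(\ell_{k-1}+\ell_{k+1})$ on $\Lambda_n$. The maximum principle gives
\begin{equation}\label{apriori}
\ell_k\le2\beta+2^{|k|-n}\big(D_{-n}(\omega)+D_n(\omega)\big),
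\end{equation}
because the right hand side satisfies the reverse inequality on $\Lambda_n$ and dominates $\ell_k$ at $k=\pm n$.

If $\nu$ is tempered, the last term of \eqref{apriori} tends to $0$ for $\nu$-almost every $\omega$. The DLR equation and bounded convergence then give $\nu\min(e^{D_k},r)\le e^{2\beta}$ for every $r$. Hence $\nu e^{D_k}\le e^{2\beta}$, as required.

For existence take $\omega\equiv0$. By \eqref{apriori} the measures $\EE^{\Lambda_n,\omega}$ are tight. By \eqref{domination} and dominated convergence, the specification maps bounded continuous functions to continuous functions. So any weak limit point is a Gibbs measure. It satisfies $\nu e^{D_k}\le e^{2\beta}$ for all $k$, and is tempered by the Borel-Cantelli lemma.
\end{proof}

\section{Conclusion.}

For a nearest neighbour chain, (LSq) follows from the same inequality for the boundary free measure or for the one site marginals, together with the smallness condition \eqref{small}. The two cases of \cite{P} differ only in how these hypotheses are checked. The proof needs no Poincar\'e inequality on balls, no estimates on infinite sublattices, and no convergence theorem for iterated conditional expectations.

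The argument relies on the fact that integrating out spins of a chain leaves every site with at most two neighbours. This fails on $\ZZ^d$ for $d\ge2$, and we make no claim there.

\end{document}
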